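# Continual Classification at the Rate of Joint Training: Removing the Sparsity–Horizon Trade-off with a Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider logistic regression trained continually on $T$ tasks that share a sparse teacher, with $\delta$ samples per dimension in each task. Karpel, Evron, Meir and Soudry (2026) showed that a sign weighted L1 regularizer has excess risk $\Theta(s)$, where $s$ is the fraction of nonzero teacher weights, while L2 regularization has excess risk $\Theta(\log T/T)$. The first rate gains nothing from additional tasks, and the second gains nothing from sparsity. We construct a convex, coordinatewise regularizer whose excess risk is $\Theta(s/T)$ for all $s\in(0,1]$ and $T\ge2$. No learner has a better rate, even if it keeps all the data. Without label flips, the upper and lower bounds share the leading term $s/(2\delta T)$. For $s\le1/2$, they also agree in the order of the next term. The proofs need no assumption on state-evolution equations. In a two-layer diagonal linear network, one fixed regularizer attains the same guarantee.

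## 1 Introduction

A continual learner meets its tasks one at a time and loses each dataset when the next arrives. A common way to retain what it has learned is to add a regularizer that ties the new model to the old one (Kirkpatrick et al., 2017). We ask how much accuracy this scheme must lose compared with training on all the data at once.

Karpel et al. (2026) analyzed the scheme for logistic regression with Gaussian features and a sparse teacher. Their main theorem shows that sign weighted L1 (SW-L1) has excess risk $O(s)$ from the second task onward, when $s$ is small. They also prove a floor of $\Omega(s)$ for every positively homogeneous regularizer, however many tasks are seen. Their analysis assumes that a system of state-evolution equations has a unique solution.

| Method | Excess risk | Source |
|---|---|---|
| L2, best fixed strength | $\Theta(\log T/T)$ | Karpel et al. |
| L1, small $s$ and fixed $T$ | $\Theta(s\log(1/s))$ | Karpel et al. |
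| SW-L1, small $s$ and $T\ge2$ | $\Theta(s)$ | Karpel et al. |
| **Anchored MCP, all $s$ and $T\ge2$** | $\Theta(s/T)$ | Theorems 1 and 2 |
| **Any learner with all the data** | $\Omega(s/T)$ | Theorem 2 |

We show that the gains from sparsity and from the horizon can be multiplied. At $T=1/s$, for example, the excess risk falls from order $s$ to order $s^2$. Our regularizer adds a smoothed minimax concave penalty (MCP; Zhang, 2010) to a quadratic anchor. The anchor is centered at the previous predictor with its shrinkage undone, and its curvature keeps the sum convex.

Our contributions are the following.

- For a single layer:
  - We determine the excess risk of this regularizer, including its leading constant, uniformly over $s$ and $T\ge2$. The method needs neither the signal strength nor the noise level.
  - We prove that the rate is optimal among all learners. Without label flips, so is the constant, and for $s\le1/2$ so is the order of the second term.
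- For a two-layer diagonal linear network (DLN), we obtain the same risk with one fixed regularizer that acts on each coordinate separately. This is the scheme in which SW-L1 was analyzed.

## 2 Setting: Continual Logistic Regression with a Sparse Teacher

**Tasks and data model.** We use the model of Karpel et al. (2026). Let $\phi(u)=\log(1+e^u)$ and $\pi_\rho=\rho+(1-2\rho)\phi'$, where $\rho\in[0,\frac12)$ is the label-flip probability. Every task has $n$ independent samples
$$x\sim\mathcal N(0,d^{-1}I_d),\qquad y\mid x\sim\mathrm{Ber}(\pi_\rho(x^\top w_\star)).$$
The entries of the teacher $w_\star$ are independent, with law
$$\Pi=(1-s)\delta_0+s\,\mathcal N(0,\nu^2/s),\qquad \nu>0,\quad s\in(0,1].\tag{1}$$

**Learning scheme.** At task $t$, the learner computes
$$w_t=\arg\min_w\ \widehat{\mathcal L}_t(w)+\frac1d f_t(w),\qquad \widehat{\mathcal L}_t(w)=\frac1n\sum_{i=1}^n\big[\phi(x_{t,i}^\top w)-y_{t,i}x_{t,i}^\top w\big].\tag{2}$$
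The regularizer $f_t$ is convex, nonnegative and additive over the coordinates of $w$. It is chosen before task $t$ is seen.

**Loss metric.** Let $\mathcal L$ be the population logistic loss for the given teacher. We study the excess risk $\mathcal E(w)=\mathcal L(w)-\inf\mathcal L$.

**Population quantities.** For $Z\sim\mathcal N(0,1)$, put $\Psi(q)=\mathbb E\phi(qZ)$ and $h(q)=\mathbb E\phi''(qZ)$. Stein's lemma gives $\Psi'(q)=qh(q)$ and
$$\mathcal L(w)=\Psi\Big(\frac{\|w\|}{\sqrt d}\Big)-(1-2\rho)\,h\Big(\frac{\|w_\star\|}{\sqrt d}\Big)\frac{w_\star^\top w}{d}.\tag{3}$$
The function $h$ is Lipschitz and decreases from $1/4$ to $0$. Also $\Psi''(q)=\mathbb E[Z^2\phi''(qZ)]\in(0,\frac14]$, and $\Psi'$ increases from $0$ to $1/\sqrt{2\pi}$.

Define $H(\Psi'(q))=h(q)$, and $H(m)=0$ for $m\ge1/\sqrt{2\pi}$. Then $H$ is uniformly continuous, and smooth on $(0,1/\sqrt{2\pi})$. Set
$$m_\circ=(1-2\rho)\nu h(\nu),\qquad q_\circ=(\Psi')^{-1}(m_\circ),\qquad h_\circ=h(q_\circ).$$
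With $y\mid Z\sim\mathrm{Ber}(\pi_\rho(\nu Z))$, let
$$V_\circ=\mathbb E\big(y-\phi'(q_\circ Z)\big)^2,\qquad \mathcal I=\mathbb E\frac{\pi_\rho'(\nu Z)^2}{\pi_\rho(\nu Z)(1-\pi_\rho(\nu Z))}.$$
The constants in our upper and lower bounds are
$$\kappa=\frac{V_\circ}{h_\circ},\qquad \underline\kappa=\frac{m_\circ q_\circ}{\nu^2\mathcal I}.$$
If $\rho=0$, then $q_\circ=\nu$ and $V_\circ=\mathcal I=h(\nu)$, so $\kappa=\underline\kappa=1$.

**Scope of the analysis.** We let $n,d\to\infty$ with $n/d\to\delta>0$ and with $s,T$ fixed. "W.h.p." means with probability tending to one in this limit. The constants $c,C>0$ may change between occurrences. They depend only on $\nu,\rho,\delta$, **never on $s$ or $T$**. We write $\ell_t=\log(et/s)$. Proofs are in the appendices.

## 3 Single Layer Analysis

### 3.1 Anchored MCP: Keeping the Evidence and Discarding the Shrinkage

Set $\tau_t=24\sqrt{t\ell_t\,d/n}$ and $\varepsilon_t=(s/t)^3$. Given a strength $a_t>0$ and a vector $z_{t-1}$, the *anchored MCP* is
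$$f_t(w)=\sum_{j=1}^d\Big[\frac{a_t}{2}\Big(w_j-\frac{z_{t-1,j}}{a_t}\Big)^2+p_t(w_j)\Big],\tag{4}$$
where
$$p_t(x)=\int_0^{|x|}\min\Big\{\frac u{\varepsilon_t},\ \Big(\tau_t-\frac{a_tu}2\Big)_+\Big\}\,du .$$
The strength is updated using the threshold function
$$\eta_t(z)=\operatorname{sign}(z)\min\{|z|,\,2(|z|-\tau_t)_+\}.$$
Scalar functions act on vectors entrywise.

> **Algorithm 1 (Continual logistic regression with anchored MCP).**
> Start from $z_0=0$ and $a_1=s$. For $t=1,2,\dots$:
>
> 1. Compute $w_t$ from (2) with the regularizer (4).
> 2. Set $b_t=a_t+h(\|w_t\|/\sqrt d)$ and $z_t=b_tw_t+p_t'(w_t)$.
> 3. Set $\hat m_t=\|\eta_t(z_t)\|/(t\sqrt d)$ and $a_{t+1}=t\max\{H(\hat m_t),\,1/(4\sqrt{\ell_{t+1}})\}$.

Between tasks, the learner keeps only $w_t$, the scalar $a_t$ and the counter $t$. Like SW-L1, the method is tuned using $s$ and $n/d$. It does not use $\nu$, $\rho$ or $T$. The design has three properties.

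**A) Convexity.** Since $p_t''\ge-a_t/2$, the regularizer is $a_t/2$-strongly convex.

**B) No penalty bias on large weights.** The derivative $p_t'(x)$ vanishes for $|x|\ge2\tau_t/a_t$.

**C) Accumulation of evidence.** The optimality condition of (2) gives
$$z_t=z_{t-1}+h(\|w_t\|/\sqrt d)\,w_t-d\,\nabla\widehat{\mathcal L}_t(w_t).\tag{5}$$
With the population gradient in place of the empirical one, (3) shows that the increment is a fixed multiple of $w_\star$, whatever $w_t$ is. Thus $z_t$ adds up $t$ noisy copies of the teacher. This includes the coordinates on which $w_t$ is still almost zero.

### 3.2 The Gains from Sparsity and Horizon Multiply

**Simplified Theorem 1 (Anchored MCP decays linearly in $s/T$).** *For every $s\in(0,1]$ and $T\ge2$, Algorithm 1 satisfies w.h.p.*
$$\Big|\mathcal E(w_T)-\frac{\kappa s}{2\delta T}\Big|\le C\Big(\frac sT\log\frac{eT}s\Big)^{3/2}.\tag{6}$$
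*In particular, $\mathcal E(w_T)\le Cs/T$.*

The first term dominates whenever $s/T$ is small. This covers two tasks with a very sparse teacher, many tasks with a dense teacher, and all cases in between. The full theorem in Appendix A allows arbitrary deterministic teachers.

**Why does fitting the current task not spoil the sum?** The noise in (5) is evaluated at $w_t$, which depends on the same data, so it is not centered. We compare $w_t$ with the predictor obtained by using the population loss at task $t$. Their normalized distance is $O(\sqrt s/t)$ for $t\ge2$, and their difference is nearly sparse. The accumulated bias therefore affects only the second term of the risk.

### 3.3 Joint Training Has the Same Rate

**Theorem 2 (Lower bound for all learners).** *Let $\hat w$ be any estimator based on all $nT$ samples. It may know $\nu$, $\rho$ and $s$. Then w.h.p.*
$$\mathcal E(\hat w)\ge\max\Big\{\frac{cs}T,\ \frac{\underline\kappa s}{2\delta T}-C\Big(\frac sT\Big)^2\Big\}.$$
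*If $s\le1/2$ and $s/T\le c$, then w.h.p.*
$$\mathcal E(\hat w)\ge\frac{\underline\kappa s}{2\delta T}+c\Big(\frac sT\log\frac{eT}s\Big)^{3/2}.$$

The leading term is the cost of estimating the nonzero weights. The second is the cost of deciding which small weights are nonzero. Combining the two theorems gives the following.

**Corollary 3 (Optimality to second order).** *Let $\rho=0$, $T\ge2$, $s\le1/2$ and $s/T\le c$. W.h.p., Algorithm 1 has*
$$\mathcal E(w_T)=\frac s{2\delta T}+\Theta\Big(\Big(\frac sT\log\frac{eT}s\Big)^{3/2}\Big).$$
*No learner improves the first term or the order of the second.*

## 4 Two-Layer Analysis

Algorithm 1 changes its scalars from task to task, whereas SW-L1 is a single fixed regularizer on a DLN. This difference does not account for the improvement.

In a two-layer DLN, coordinate $j$ has weights $\theta_j\in\mathbb R^2$, and $w_j(\theta)=\theta_{(1),j}\theta_{(2),j}$. The scheme of Karpel et al. (2026), with unit strength, is
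$$\theta_0=0,\qquad \theta_t\in\arg\min_\theta\ \widehat{\mathcal L}_t(w(\theta))+\frac1d\sum_{j=1}^d\tilde f(\theta_j,\theta_{t-1,j}).\tag{7}$$

**Theorem 4 (One fixed regularizer suffices).** *For each $\nu,\rho,s,n,d$, there is a function $\tilde f:\mathbb R^2\times\mathbb R^2\to[0,\infty)$, independent of $t$ and $T$, with the following properties. At every task of (7), it induces a convex penalty on the predictor. Under the prior (1), $w(\theta_T)$ satisfies (6) w.h.p. for every $T\ge2$.*

The proof first shows that $a_t$ and $b_t$ concentrate, so their medians can replace them. It then uses the imbalance $\theta_{(1),j}^2-\theta_{(2),j}^2$ to count the tasks. The resulting regularizer depends on $\nu$ and $\rho$, unlike Algorithm 1. It is nonhomogeneous, as the $\Omega(s)$ floor requires.

## 5 Related Work & Discussion

**Regularized continual learning.** The closest work is Karpel et al. (2026), whose model and loss metric we adopt. Levinstein et al. (2025) showed that increasing the regularization strength gives the optimal rate in realizable continual linear regression. Guo et al. (2026) remove the penalty's subgradient from the state passed between tasks, and Step 2 of Algorithm 1 follows the same principle. Their method treats squared loss, stores a $d\times d$ matrix for general designs, and reproduces the pooled Lasso, whose rate has a logarithmic factor.

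**Streaming sparse estimation.** The recursion (5) is a form of regularized dual averaging (Xiao, 2010) with implicit updates (McMahan, 2010). Steinhardt et al. (2014) attain Lasso rates with $O(d)$ memory under an irrepresentability condition. Fan et al. (2018) combine an offline burn-in with truncated stochastic gradients. Gao et al. (2026) analyze a renewable Lasso for generalized linear models. Theorem 1 identifies the leading constant without a burn-in sample or a lower bound on the nonzero weights.

**Bayesian online learning.** Rossi et al. (2015) predicted, by a mean-field calculation, that an online Bayesian algorithm with known prior and channel has error of order $s/T$ for large $T$ and matches offline inference. Manoel et al. (2017) proved a state evolution for mini-batch message passing, presented for linear regression. Their state is also a scalar and a vector. These works suggest the target rate. We prove that convex regularized logistic regression reaches it, uniformly in $s$ and $T\ge2$, without using the law of the nonzero weights.

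The leading term of Theorem 2 is expected from the Bayes-risk formulas of Barbier et al. (2019) and the scalar asymptotics of Wu and Verdú (2011). We give a direct proof that includes the second term and holds with high probability.

**Concave penalties.** Removing L1 bias with a concave penalty goes back to Fan and Li (2001) and Zhang (2010). Offsetting that concavity with a quadratic term is also known (Zhang, 2010; Selesnick, 2017). Here the quadratic comes from earlier tasks, which is why the guarantee starts at $T=2$.

**Open directions.** For $\rho>0$ the logistic loss is misspecified. We then prove the optimal rate, but the constants $\kappa$ and $\underline\kappa$ need not agree. We have not tracked how $C$ depends on $\nu,\rho,\delta$, optimized the threshold constant $24$, or run experiments. Correlated features and task-dependent teachers remain open.

## References

- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
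- P. Bellec, G. Lecué, A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
- J. Fan, W. Gong, C. J. Li, Q. Sun. Statistical sparse online regression: a diffusion approximation perspective. *AISTATS*, 2018.
- J. Fan, R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*, 2001.
- J. Gao, L. Peng, X. Guo, H. Lian. Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738, 2026.
- J. Guo, R. Li, L. Xue. Score-preserving continual Lasso under task shift. arXiv:2610.32708, 2026.
- G. Karpel, I. Evron, R. Meir, D. Soudry. Continual classification beyond the kernel regime: harnessing the sparsity bias of L2 regularization in diagonal linear networks. arXiv:2611.06759, 2026.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- R. Levinstein et al. Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501, 2025.
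- A. Manoel, F. Krzakala, E. Tramel, L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705, 2017.
- H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.
- P. Rossi, Y. Kabashima, J. Inoue. Online compressed sensing. arXiv:1509.05108, 2015.
- I. Selesnick. Sparse regularization via convex analysis. *IEEE Trans. Signal Process.*, 2017.
- J. Steinhardt, S. Wager, P. Liang. The statistics of streaming sparse regression. arXiv:1412.4182, 2014.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inf. Theory*, 2011.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.

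# Supplementary Materials: Proofs

We use four standard facts (Vershynin, 2018).

- An $n\times d$ standard Gaussian matrix has operator norm at most $2(\sqrt n+\sqrt d)$ w.h.p.
- The mean of $n$ i.i.d. variables with sub-exponential norm at most $r$ is within $Cr(\sqrt{u/n}+u/n)$ of its expectation, with probability at least $1-2e^{-u}$ (Bernstein's inequality).
- For $\epsilon\le1$, the unit ball and unit sphere of $\mathbb R^k$ have $\epsilon$-nets of size at most $(3/\epsilon)^k$.
- Two sets of standard Gaussian measure at least $\epsilon$ contain points at distance at most $M(\epsilon)$, in any dimension (Gaussian isoperimetry).

## A Proofs for Section 3.2

**Full Theorem 1.** *Let $w_\star\in\mathbb R^d$ be a deterministic sequence of teachers with $\|w_\star\|/\sqrt d\to\nu$ and $\|w_\star\|_0/d\to s$. Define*
$$\omega(u)=\limsup_{d\to\infty}\frac{\#\{j:0<|w_{\star,j}|\le u\}}{sd}\in[0,1].$$
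*For every $T\ge2$, w.h.p.*
$$\Big|\mathcal E(w_T)-\frac{\kappa s}{2\delta T}\Big|\le\frac{Cs}T\Big[\ell_T\,\omega\big(C\sqrt{\ell_T/T}\big)+\sqrt{s/T}\;\ell_T^{3/2}\Big].$$

Under the prior (1), the hypotheses hold almost surely and $\omega(u)\le u\sqrt s/\nu$. Conditioning on the teacher gives (6). The bound $Cs/T$ follows because $\sqrt x\log^{3/2}(e/x)$ is bounded on $(0,1]$.

### A.1 Notation and decomposition

Put $x_t=s/t$, so that $x_t\ell_t\le1$. Rescale by
$$\beta=w/\sqrt d,\qquad g=\sqrt d\,x,\qquad S_t=z_t/\sqrt d,\qquad \lambda_t=\tau_t/\sqrt d=24\sqrt{t\ell_t/n}.$$
From now on, $p_t$ and $\eta_t$ are defined with $\lambda_t$ in place of $\tau_t$. Let $\hat L_t$ and $L$ be the losses as functions of $\beta$. By (3),
$$L(\beta)=\Psi(\|\beta\|)-\langle\mu,\beta\rangle,\qquad\nabla L(\beta)=h(\|\beta\|)\beta-\mu,\qquad\mu=(1-2\rho)h(\|\beta_\star\|)\beta_\star .$$
The Hessian has eigenvalues $h(\|\beta\|)$ and $\Psi''(\|\beta\|)$, so $L$ is strongly convex on bounded sets.

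Let $\beta_\circ$ minimize $L$, and let $A$ be the teacher's support. Put $V(\beta)=\mathbb E(y-\phi'(\langle g,\beta\rangle))^2$, a $\frac12$-Lipschitz function with values in $[0,1]$. In this appendix we use the finite-$d$ values
$$m_\circ=\|\mu\|,\qquad q_\circ=\|\beta_\circ\|,\qquad h_\circ=h(q_\circ),\qquad V_\circ=V(\beta_\circ).$$
They satisfy $\mu=h_\circ\beta_\circ$ and converge to the values in Section 2. Since $s$ and $T$ are fixed as $d\to\infty$, terms that are $o_P(1)$ can be absorbed into our bounds.

**The regularizer.** Let $\psi_t(u)=a_tu+p_t'(u)$ and $\chi_t(u)=\psi_t(u)-a_tu/2$. The regularizer has gradient $\psi_t(\beta)-S_{t-1}$. The function $\chi_t$ is odd and nondecreasing, and
$$|\chi_t(u)|\ge\min\{|u|/\varepsilon_t,\ \lambda_t\}.\tag{8}$$
The choice $\varepsilon_t=x_t^3$ gives
$$d\varepsilon_t\lambda_t^2\le Cx_t,\qquad\sqrt d\,\varepsilon_t\lambda_t\le Cx_t.\tag{9}$$

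**Comparison points.** Set $\bar\beta_1=\beta_\circ$. For $t\ge2$, let $\bar\beta_t$ minimize the task-$t$ objective with $L$ in place of $\hat L_t$, and put $\bar S_t=S_{t-1}+\mu$. These vectors are *predictable*: they depend only on tasks before $t$. Step 2 of the algorithm and the optimality of $\bar\beta_t$ give
$$S_t=h(\|\beta_t\|)\beta_t+\psi_t(\beta_t),\qquad\bar S_t=h(\|\bar\beta_t\|)\bar\beta_t+\psi_t(\bar\beta_t).$$
By (8),
$$|S_{t,j}|\le\lambda_t/2\quad\Longrightarrow\quad|\chi_t(\beta_{t,j})|\le\lambda_t/2\ \text{ and }\ |\beta_{t,j}|\le\varepsilon_t\lambda_t.\tag{10}$$
The same implication holds for $(\bar S_t,\bar\beta_t)$.

Write $\xi_t=\nabla\hat L_t-\nabla L$, $\zeta_t=\xi_t(\bar\beta_t)$ and $\Delta_t=\beta_t-\bar\beta_t$. Summing (5) gives
$$S_t=t\mu-N_t-R_t,\qquad N_t=\sum_{u\le t}\zeta_u,\qquad R_t=\sum_{u\le t}\big[\xi_u(\beta_u)-\xi_u(\bar\beta_u)\big].\tag{11}$$
Here $N_t$ is a martingale, and $R_t$ is the remainder caused by fitting the current task.

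**Flat vectors.** Let $\|v\|_{(k)}=\max_{|J|\le k}\|v_J\|$ and $k_t=\lceil s^2d/t\rceil$. Call $v$ *$t$-flat* if $\|v\|_{(k_t)}\le\lambda_t\sqrt{k_t}/4$. Such a vector has fewer than $k_t$ entries exceeding $\lambda_t/4$ in magnitude. Consequently, for all $J$ and $\Delta$,
$$\|v_J\|\le\frac{\lambda_t}4\sqrt{|J|+k_t},\qquad|\langle v,\Delta\rangle|\le\|v\|_{(k_t)}\|\Delta\|+\frac{\lambda_t}4\|\Delta\|_1.\tag{12}$$

### A.2 Auxiliary lemmas

**Lemma 5 (Gradient noise).** *The following hold w.h.p. for all $t\le T$.*

(a) *There is $K=K(\delta)$ such that $\|\xi_t(\beta)-\xi_t(\beta')\|\le K\min\{1,\|\beta-\beta'\|\}$ for all $\beta,\beta'$.*

(b) *The vectors $N_t$ and $\sqrt t\,\zeta_t$ are $t$-flat. For a given predictable set $J$, $\|\zeta_{t,J}\|^2\le8(|J|+sd)/n$.*

(c) *Fix $M\ge1$ and $r>0$. Every $\Delta$ with $\|\Delta\|_0\le Msd$ and $\|\Delta\|\le r$ satisfies*
$$\|\xi_t(\bar\beta_t+\Delta)-\xi_t(\bar\beta_t)\|_{(Msd)}\le C_M\sqrt{s\ell_1}\;r .$$

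(d) *$\|N_{t,A}\|^2=\frac s\delta\sum_{u\le t}V(\bar\beta_u)+o_P(1)$ and $\langle N_t,\mu\rangle=o_P(1)$.*

*Proof.* (a) Let $G_t$ have rows $g_{t,i}$. Then $\nabla\hat L_t(\beta)=G_t^\top(\phi'(G_t\beta)-y_t)/n$. The operator norm bound makes this map bounded and Lipschitz. The same is true of $\nabla L$.

(b) Condition on the past. Put $X=(\phi'(\langle g,\bar\beta_t\rangle)-y)\langle g,v\rangle$, and let $X'$ be an independent copy. Since $|X|\le|\langle g,v\rangle|$,
$$\mathbb Ee^{X-\mathbb EX}\le\mathbb E\cosh(X-X')\le(\mathbb E\cosh X)^2\le e^{\|v\|^2}.$$
Hence
$$\mathbb E\big[e^{\langle v,\zeta_t\rangle}\mid\text{past}\big]\le e^{\|v\|^2/n}.\tag{13}$$
Both $N=N_t$ and $N=\sqrt t\,\zeta_t$ therefore satisfy $\mathbb Ee^{\langle v,N\rangle}\le e^{t\|v\|^2/n}$. Integrating over $v\sim\mathcal N(0,\frac n{4t}I_J)$ gives
$$\mathbb E\exp\big(n\|N_J\|^2/(8t)\big)\le2^{|J|/2}.$$
There are at most $e^{2k_t\ell_t}$ sets of size $k_t$. Flatness thus fails with probability at most $e^{2k_t\ell_t}2^{k_t/2}e^{-4.5k_t\ell_t}\to0$. The last claim follows from the same moment bound for $\zeta_t$, conditionally on the past.

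(c) Condition on the past, and fix $\Delta$ and a unit vector $v$. The inner product of $v$ with the increment is a centered mean of i.i.d. variables bounded in magnitude by $|\langle g,v\rangle\langle g,\Delta\rangle|/4$. Their sub-exponential norm is at most $Cr$.

On each admissible support, take a $\frac12$-net for $v$ and a $\sqrt s\,r$-net for $\Delta$. There are at most $e^{CMsd\ell_1}$ pairs in total. Bernstein's inequality, a union bound and $s\ell_1\le1$ give the claim on the nets. Passing to all $v$ costs a factor $2$. By (a), passing to all $\Delta$ costs $K\sqrt s\,r$.

(d) Condition on the tasks before $u$. Let $P$ project onto the span of $\beta_\star$ and $\bar\beta_u$, which contains $\nabla L(\bar\beta_u)$. The residuals $e_i=\phi'(\langle g_i,\bar\beta_u\rangle)-y_i$ are independent of the vectors $(I-P)g_i$. Given the residuals,
$$(I-P)\zeta_u\sim\mathcal N\Big(0,\frac{\hat V}n(I-P)\Big),\qquad\hat V=\frac1n\sum_ie_i^2=V(\bar\beta_u)+o_P(1).$$
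Also $P$ has rank at most two, and $\mathbb E\|P\zeta_u\|^2\le2/n$. Thus $\|\zeta_{u,A}\|^2=V(\bar\beta_u)|A|/n+o_P(1)$.

By (13), the inner product of $\zeta_u$ with a predictable vector of norm $O_P(1)$ is $o_P(1)$. Apply this to $N_{u-1,A}$ and to $\mu$, and sum over $u$. ∎

The next lemma adapts the cone argument for the Lasso with threshold of order $\sqrt{\log(e/s)/n}$ (see Bellec et al., 2018).

**Lemma 6 (First task).** *There is $s_0=s_0(\nu,\rho,\delta)>0$ such that $\|\Delta_1\|\le C\sqrt{s\ell_1}$ w.h.p. when $s\le s_0$. For every $s$, w.h.p. $\|R_1\|\le C\sqrt{s\ell_1}$.*

*Proof.* Let $\alpha=\sqrt{s\ell_1}$ and $r=C_2\alpha$, with $C_2\ge1$ chosen below. Suppose $\|\Delta_1\|>r$, and put $\Delta=r\Delta_1/\|\Delta_1\|$. The objective is nonincreasing on the segment from $\beta_\circ$ to $\beta_1$. Hence
$$Q+\langle\zeta_1,\Delta\rangle+\langle\psi_1(\beta_\circ+\Delta),\Delta\rangle\le0,$$
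where $Q=\langle\nabla\hat L_1(\beta_\circ+\Delta)-\nabla\hat L_1(\beta_\circ),\Delta\rangle\ge0$.

Consider the term containing $\psi_1$. By monotonicity and $|\psi_1(u)|\le s|u|+\lambda_1$, the coordinates in $A$ contribute at least $-(sq_\circ+\lambda_1\sqrt{|A|})r$. By (8), the others contribute at least $\lambda_1\|\Delta_{A^c}\|_1-d\varepsilon_1\lambda_1^2$. Using (9), (12) and $\|\Delta_A\|_1\le\sqrt{|A|}\,r$, we obtain
$$Q+\tfrac34\lambda_1\|\Delta\|_1\le C_1\alpha r,\tag{14}$$
where $C_1$ does not depend on $C_2$.

In particular, $\|\Delta\|_1\le C\sqrt{sd}\,r$. Let $\Delta'$ keep the $\lfloor Msd\rfloor$ largest entries of $\Delta$. Then
$$\|\Delta-\Delta'\|\le\|\Delta\|_1/\sqrt{Msd}\le Cr/\sqrt M.$$
Split $Q$ into its population part and its noise part. For $r\le1$, the population part is at least $c_1r^2$. In the noise part, replace $\Delta$ by $\Delta'$ using Lemma 5(a), and then apply Lemma 5(c). This gives
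$$Q\ge\big(c_1-CK/\sqrt M-C_M\alpha\big)r^2.$$
Choose $C_2>2C_1/c_1$, then $M$ large, and then $s_0$ small, so that $r\le1$ and $Q\ge c_1r^2/2$. This contradicts (14).

The bound on $R_1$ follows from Lemma 5(a). When $s>s_0$, use $\|R_1\|\le K$. ∎

**Lemma 7 (The remainder is small).** *Fix $M\ge1$. W.h.p., for all $t\le T$,*
$$\|R_t\|\le C\sqrt{st\ell_t},\qquad\|R_t\|_{(Msd)}\le C_M\,s\,\ell_t^{3/2}.\tag{15}$$
*For $2\le t\le T$, also*
$$a_t\ge ct,\qquad\Big|\frac{a_t}{t-1}-h_\circ\Big|\le C\big(|\hat m_{t-1}-m_\circ|+x_t\big),\qquad\|\Delta_t\|\le\frac{C\sqrt s}t.\tag{16}$$

*Proof.* **Step 1: displacement within one task.** Let $t\ge2$, and let $J_t=\{j:|\bar S_{t,j}|>\lambda_t/2\}$. This set is predictable. Subtract the optimality conditions of $\beta_t$ and $\bar\beta_t$, and take the inner product with $\Delta_t$. Convexity of $\hat L_t$ gives
$$\frac{a_t}2\|\Delta_t\|^2+\sum_j\big(\chi_t(\beta_{t,j})-\chi_t(\bar\beta_{t,j})\big)\Delta_{t,j}\le-\langle\zeta_t,\Delta_t\rangle .$$
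Every summand is nonnegative. For $j\notin J_t$, the summand is at least $\frac{\lambda_t}2|\Delta_{t,j}|-\varepsilon_t\lambda_t^2$. Indeed, if $|\beta_{t,j}|\ge\varepsilon_t\lambda_t$, then (8) and (10) show that the two values of $\chi_t$ differ by at least $\lambda_t/2$. Otherwise $|\Delta_{t,j}|\le2\varepsilon_t\lambda_t$, and the claimed lower bound is nonpositive.

Flatness of $\sqrt t\,\zeta_t$ gives $\|\zeta_t\|_{(k_t)}\le C\sqrt{sx_t\ell_t}\le C\sqrt s$. Use Lemma 5(b) on $J_t$ and (12) on its complement:
$$|\langle\zeta_t,\Delta_t\rangle|\le C\big(\sqrt s+\sqrt{|J_t|/n}\big)\|\Delta_t\|+\frac{\lambda_t}4\|\Delta_{t,J_t^c}\|_1 .$$
The $\ell_1$ term is absorbed by the left side. By (9),
$$\frac{a_t}2\|\Delta_t\|^2\le C\big(\sqrt s+\sqrt{|J_t|/n}\big)\|\Delta_t\|+Cx_t .$$
Since $a_t\le t$, it follows that
$$\|\Delta_t\|\le\frac C{a_t}\big(\sqrt s+\sqrt{|J_t|/n}\big).\tag{17}$$

**Step 2: a summable recursion.** We have $\bar S_t=t\mu-N_{t-1}-R_{t-1}$. Flatness and $\lambda_{t-1}\le\lambda_t$ give
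$$|J_t|\le|A|+k_{t-1}+16\|R_{t-1}\|^2/\lambda_t^2.\tag{18}$$
The algorithm ensures $a_t\ge t/(8\sqrt{\ell_t})$. Combining (17), (18) and Lemma 5(a),
$$\|R_t\|\le(1+Ct^{-3/2})\|R_{t-1}\|+C\sqrt{s\ell_t}/t .$$
The product of the factors $1+Ct^{-3/2}$ is bounded. Lemma 6 therefore gives
$$\|R_t\|\le C\sqrt{s\ell_t}\log(et)\le C\sqrt{st\ell_t}.$$
By (18), $|J_t|\le Csd$. The same count shows that $B_t=A\cup\{j:|S_{t,j}|>\lambda_t/2\}$ has size at most $Csd$ for all $t\ge1$.

**Step 3: the strength.** The vector $\eta_t(S_t)$ vanishes outside $B_t$ and is within $\lambda_t$ of $S_t$ in every entry. By (11) and (12),
$$\|\eta_t(S_t)-t\mu\|\le\lambda_t\sqrt{|B_t|}+\|N_{t,B_t}\|+\|R_t\|\le C\sqrt{st\ell_t}.$$
Hence $|\hat m_t-m_\circ|\le C\sqrt{x_t\ell_t}$.

Let $t\ge2$, so that $x_{t-1}\le2x_t$. Suppose $x_t$ is below a sufficiently small constant. Then $\hat m_{t-1}$ lies in a fixed neighborhood of $m_\circ$ on which $H$ is Lipschitz and at least $h_\circ/2$. Also $1/(4\sqrt{\ell_t})\le h_\circ/2$. Thus $a_t=(t-1)H(\hat m_{t-1})$, and the first two claims in (16) hold.

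If $x_t$ is above that constant, then $\ell_t\le C$. Both claims follow from $1/(4\sqrt{\ell_t})\le a_t/(t-1)\le1/4$. In either case, (17) now gives the third claim.

**Step 4: the remainder on small sets.** Put $J_1=A$, and enlarge $M$ so that $|B_u\cup J_u|\le Msd$ for all $u$. By (9) and (10), the part of $\Delta_u$ outside $B_u\cup J_u$ has norm at most $Cs/u$. Apply Lemma 5(a) to this part and Lemma 5(c) to the rest. For $u\ge2$, the radius is $C\sqrt s/u$, so
$$\|\xi_u(\beta_u)-\xi_u(\bar\beta_u)\|_{(Msd)}\le C_M\,s\sqrt{\ell_1}/u .$$
For $u=1$ and $s\le s_0$, Lemma 6 gives the bound $C_Ms\ell_1$ in the same way. For $s>s_0$, that bound follows from Lemma 5(a). The sum over $u\le t$ is at most $C_Ms(\ell_1+\sqrt{\ell_1}\log t)\le C_Ms\ell_t^{3/2}$. ∎

Fix a constant $C_0\ge2$. Call $v$ a *thresholded version* of $S_t$ if:

1. $\|v-S_t\|_\infty\le\lambda_t$;
2. $v_j=S_{t,j}$ whenever $|S_{t,j}|\ge C_0\lambda_t$;
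3. the restriction of $v$ to $\{j:|S_{t,j}|\le\lambda_t/2\}$ has norm at most $C_0s$.

For a sufficiently large constant $C_3$, put
$$\gamma_t=\ell_t\,\omega\big(C_3\sqrt{\ell_t/t}\big)+\sqrt{x_t}\,\ell_t^{3/2}.$$
Then $x_t\le\gamma_t\le2\ell_t$ and $s^2\ell_t^3\le Cst\gamma_t$.

**Lemma 8 (Thresholding leaves only the noise on the support).** *W.h.p., for all $t\le T$, every thresholded version $v$ of $S_t$ satisfies*
$$\big|\,\|v-t\mu\|^2-\|N_{t,A}\|^2\big|\le Cst\gamma_t,\qquad\big|\,\|v\|/t-m_\circ\big|\le C\sqrt{x_t\gamma_t}.$$

*Proof.* Let $D$ be the union of
$$\{j\in A:t|\mu_j|\le(C_0+1)\lambda_t\},\qquad\{j:|N_{t,j}|>\lambda_t/4\},\qquad\{j:|R_{t,j}|>\lambda_t/4\}.$$
The first set has size at most $sd\,\omega(C_3\sqrt{\ell_t/t})+o(d)$. The second has size at most $k_t$. By the first bound in (15), the third has size at most $Csd$. The second bound in (15) then reduces this to $Cs^2\ell_t^3/\lambda_t^2$. Therefore
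$$\lambda_t^2(|D|+k_t)\le Cst\gamma_t,\qquad\|R_{t,A\cup D}\|\le Cs\ell_t^{3/2}.$$

We examine $v-t\mu$ on three disjoint sets.

- On $A\setminus D$, property 2 applies, so $v-t\mu=-N_t-R_t$.
- On $D$, property 1 and (12) bound its squared norm by $Cst\gamma_t$. The same bound holds for $\|N_{t,D}\|^2$.
- Outside $A\cup D$, we have $|S_{t,j}|\le\lambda_t/2$. Property 3 bounds its norm by $C_0s$.

Lemma 5(d) gives $\|N_{t,A}\|^2\le Cst$. The cross term between $N_t$ and $R_t$ on $A\setminus D$ is therefore at most $C\sqrt{st}\,s\ell_t^{3/2}\le Cst\gamma_t$. This proves the first claim.

The same decomposition gives $\|v-(t\mu-N_{t,A})\|^2\le Cst\gamma_t$. By Lemma 5(d), $\|t\mu-N_{t,A}\|^2=t^2m_\circ^2+O(st)$. Thus $|\,\|v\|/t-m_\circ|\le C\sqrt{x_t\gamma_t}+Cx_t$, and $x_t\le\gamma_t$ completes the proof. ∎

### A.3 Proof of Theorem 1

Let $2\le t\le T$. Write $q_t=\|\beta_t\|$ and $v_t=b_t\beta_t=S_t-p_t'(\beta_t)$. By (16), $ct\le a_t\le b_t\le t$.

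The vector $v_t$ is a thresholded version of $S_t$. Property 1 holds because $|p_t'|\le\lambda_t$. If $|S_{t,j}|\ge(1+2b_t/a_t)\lambda_t$, then $|\beta_{t,j}|\ge2\lambda_t/a_t$, so $p_t'(\beta_{t,j})=0$. This gives property 2. Property 3 follows from (9) and (10).

Likewise, $\eta_{t-1}(S_{t-1})$ is a thresholded version of $S_{t-1}$. Apply Lemma 8 to both vectors, and then double $C_3$ so that the bound at time $t-1$ can be expressed using $\gamma_t$. With (16), we get
$$\Big|\frac{\|v_t\|}t-m_\circ\Big|+\Big|\frac{a_t}{t-1}-h_\circ\Big|\le C\sqrt{x_t\gamma_t}.\tag{19}$$

**The norm of the predictor.** We have
$$a_tq_t+\Psi'(q_t)=\|v_t\|,\qquad a_tq_\circ+\Psi'(q_\circ)=tm_\circ+\big(a_t-(t-1)h_\circ\big)q_\circ .$$
The map $q\mapsto a_tq+\Psi'(q)$ has slope at least $ct$. Using (19) and the Lipschitz continuity of $h$,
$$|q_t-q_\circ|+|b_t/t-h_\circ|\le C\sqrt{x_t\gamma_t}.\tag{20}$$

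**The noise level.** Since $b_t(\beta_t-\beta_\circ)=v_t-t\mu+(th_\circ-b_t)\beta_\circ$, Lemma 8 and (20) give $\|\beta_t-\beta_\circ\|\le C\sqrt{x_t\ell_t}$. By (16), the same bound holds for $\bar\beta_t$. Recalling that $\bar\beta_1=\beta_\circ$,
$$\Big|\sum_{t\le T}V(\bar\beta_t)-TV_\circ\Big|\le CT\sqrt{x_T\ell_T}\le CT\gamma_T .$$
Lemmas 5(d) and 8 now yield
$$\|v_T-T\mu\|^2=\frac{sT}\delta V_\circ+O(sT\gamma_T).\tag{21}$$

**The risk.** The formula for $L$ gives the identity
$$\mathcal E(w_T)=\big[\Psi(q_T)-\Psi(q_\circ)-m_\circ(q_T-q_\circ)\big]+\frac{\|v_T-T\mu\|^2-(\|v_T\|-Tm_\circ)^2}{2Tb_T}.$$
The bracket lies in $[0,(q_T-q_\circ)^2/8]$, so it is $O(x_T\gamma_T)$. By (20) and $x_T\le\gamma_T$, we have $T/b_T=1/h_\circ+O(\gamma_T)$, and also $T/b_T\le C$. Substituting (19) and (21),
$$\mathcal E(w_T)=\frac{V_\circ}{h_\circ}\cdot\frac s{2\delta T}+O(x_T\gamma_T).\qquad∎$$

## B Proof of Theorem 2

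Let $\sigma^2=1/(\delta T\mathcal I)$. Consider the scalar observation $Y=W+\sigma Z$, with $W\sim\Pi$ independent of $Z$. Write $\mathsf m=\mathbb E\operatorname{Var}(W\mid Y)$, so $0<\mathsf m<\nu^2$.

### B.1 Reduction to the scalar problem

**Lemma 9.** *Every estimator $\tilde w$ satisfies $\|\tilde w-w_\star\|^2/d\ge\mathsf m-o_P(1)$.*

*Proof.* We apply Le Cam's local Gaussian approximation to blocks of coordinates. Fix a block $B$ of size $k$, and reveal $w_{\star,B^c}$ to the estimator. Let $P_u$ be the joint law of the revealed weights and the data when $w_{\star,B}=u$.

The functions $l_1=\log\pi_\rho$ and $l_0=\log(1-\pi_\rho)$ have bounded derivatives of orders one to three. Under $P_0$, the features $x_{i,B}$ are independent of $U_i=x_{i,B^c}^\top w_{\star,B^c}$ and $y_i$. Also $\|w_{\star,B^c}\|^2/d\to\nu^2$. Taylor expansion and the law of large numbers give
$$\log\frac{dP_u}{dP_0}=\langle u,\zeta\rangle-\frac{\|u\|^2}{2\sigma^2}+o_{P_0}(1),\qquad\zeta=\sum_{i\le nT}l'_{y_i}(U_i)\,x_{i,B}.$$
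Given all pairs $(U_i,y_i)$, the vector $\zeta$ is Gaussian. Its law converges to $\mathcal N(0,\sigma^{-2}I_k)$.

Use the block loss $\mathrm{loss}(a,u)=\min\{\mathsf m,\|a-u\|^2/k\}$. For each $M>0$, the expected loss of any estimator is at least
$$\mathbb E_0\inf_a\int\mathrm{loss}(a,u)\min\Big\{\frac{dP_u}{dP_0},M\Big\}\,\Pi^{\otimes k}(du).$$
By bounded convergence, we may replace the likelihood ratio by $e^{\langle u,\zeta\rangle-\|u\|^2/(2\sigma^2)}$ at a cost of $o(1)$. The infimum is then a bounded continuous function of $\zeta$, so we may let $d\to\infty$. The limiting likelihood ratio is integrable, so we may next let $M\to\infty$. The resulting lower bound is the Bayes risk $r_k$ for this loss, given $k$ independent scalar observations $Y_j=W_j+\sigma Z_j$.

We claim that $r_k\to\mathsf m$. Put
$$g_M(y)=\inf_a\mathbb E\big[\min\{(a-W)^2,M\}\mid Y=y\big].$$
Given the observations, the truncated errors $\min\{(a_j-W_j)^2,M\}$ are independent and have means at least $g_M(Y_j)$. Their average has standard deviation at most $M/\sqrt k$. Hence $\liminf_kr_k\ge\mathbb Eg_M(Y)$.

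As $M\to\infty$, near-minimizers in the definition of $g_M(y)$ stay bounded. Fatou's lemma then gives $g_M(y)\uparrow\operatorname{Var}(W\mid Y=y)$, which proves the claim.

Now average over $\lfloor d/k\rfloor$ disjoint blocks, all of which have the same Bayes risk. Concavity of $\min\{\mathsf m,\cdot\}$ gives
$$\liminf_{d\to\infty}\ \mathbb E\min\{\mathsf m,\|\tilde w-w_\star\|^2/d\}\ge r_k .$$
Letting $k\to\infty$ shows that $\mathbb E(\mathsf m-\|\tilde w-w_\star\|^2/d)_+\to0$. ∎

### B.2 From estimation error to excess risk

Write $\hat w=\sqrt d\,q\,e$, where $q\ge0$ and $e$ is a unit vector. Let $\vartheta$ be the angle between $e$ and $w_\star$. Applying Lemma 9 to $\tilde w=\sqrt{d(\nu^2-\mathsf m)}\,e$ gives
$$\cos\vartheta\le\sqrt{1-\mathsf m/\nu^2}+o_P(1).$$
Let $\Lambda(m)=\min_{q\ge0}[\Psi(q)-mq]$ for $m<1/\sqrt{2\pi}$. This function is continuous and nonincreasing, and $\Lambda'=-(\Psi')^{-1}$ for $m>0$. By (3), $\mathcal L(\hat w)\ge\Lambda(\|\mu\|\cos\vartheta)$ and $\inf\mathcal L=\Lambda(\|\mu\|)$. Therefore
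$$\mathcal E(\hat w)\ge\Gamma(\mathsf m)-o_P(1),\qquad\Gamma(u)=\int_{m_\circ\sqrt{1-u/\nu^2}}^{m_\circ}(\Psi')^{-1}(m)\,dm .$$
The function $\Gamma$ is increasing on $[0,\nu^2]$. Its integrand is Lipschitz on $[0,m_\circ]$, is at least $4m$, and equals $q_\circ$ at $m_\circ$. Hence
$$\Gamma(u)\ge\max\Big\{cu,\ \frac{m_\circ q_\circ}{2\nu^2}u-Cu^2\Big\}.\tag{22}$$

### B.3 The scalar error

Let $v=\nu^2/s$ and $\alpha=\sigma^2/v=s/(\delta T\mathcal I\nu^2)$. Let $\varphi_0$ be $1-s$ times the $\mathcal N(0,\sigma^2)$ density, and let $\varphi_1$ be $s$ times the $\mathcal N(0,v+\sigma^2)$ density. Applying the law of total variance to the indicator of $W\ne0$ gives
$$\mathsf m=\frac{s\sigma^2}{1+\alpha}+\frac1{(1+\alpha)^2}\int y^2\,\frac{\varphi_0(y)\varphi_1(y)}{\varphi_0(y)+\varphi_1(y)}\,dy .\tag{23}$$
The first term is of order $s/T$ and equals $s/(\delta T\mathcal I)-O((s/T)^2)$. Substituting it into (22) proves the first claim of Theorem 2.

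Now let $s\le1/2$ and $\alpha\le1/e$. On the interval $y^2\le\sigma^2\log(1/\alpha)$,
$$\frac{\varphi_0(y)}{\varphi_1(y)}\ge\alpha^{-1/2}e^{-y^2/(2\sigma^2)}\ge1,\qquad\varphi_1(y)\ge\frac{cs}{\sqrt v}.$$
The second term in (23) is therefore at least
$$c\,\frac s{\sqrt v}\,\sigma^3\log^{3/2}(1/\alpha)\ge c\,(s\ell_T/T)^{3/2}.$$
The resulting lower bound on $\mathsf m$ is still $O(s/T)$. Substitute it into (22). For small $s/T$, the term $(s\ell_T/T)^{3/2}$ dominates the errors of order $(s/T)^2$. This proves the second claim. ∎

## C Proof of Theorem 4

We use the rescaled variables of Appendix A. Fix $s$ and $T$. Continuity bounds in this appendix may depend on them, but not on $d$.

**Step 1: stability.** Restrict attention to datasets with $\|G_t\|_{\rm op}\le2(\sqrt n+\sqrt d)$ for all $t\le T$. Define the distance between two datasets as
$$\max_{t\le T}\big(\|G_t-G_t'\|_{\rm op}+\|y_t-y_t'\|\big)/\sqrt n .$$
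The task-$t$ objective is $a_t/2$-strongly convex, and $a_t$ has a deterministic positive lower bound. Its gradient is
$$G_t^\top(\phi'(G_t\beta)-y_t)/n+\psi_t(\beta)-S_{t-1}.$$
By induction, $\beta_t$ and $S_t$ are bounded uniformly in $d$.

On bounded sets, this gradient is Lipschitz in the data, in $a_t$ and in $S_{t-1}$. Strong convexity makes $\beta_t$ Lipschitz in the same arguments. So $S_t=b_t\beta_t+p_t'(\beta_t)$ is Lipschitz in these arguments and $b_t$.

Finally, $h$ and $\eta_t$ are Lipschitz, and $H$ is uniformly continuous. Another induction shows that $a_t$ and $b_t$ are uniformly continuous in the data, uniformly in $d$.

**Step 2: concentration of the scalars.** Let $\Phi$ be the standard normal distribution function. Generate the model from independent standard Gaussians $U_j$, $U_j'$, $U''_{t,i}$ and the entries of the matrices $G_t$:
$$w_{\star,j}=\frac\nu{\sqrt s}U_j\,\mathbf 1\{\Phi(U_j')-s\le0\},\qquad y_{t,i}=\mathbf 1\{\Phi(U''_{t,i})-\pi_\rho(\langle g_{t,i},\beta_\star\rangle)\le0\}.$$
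Call the expressions compared with zero *margins*. By the law of large numbers, there are events $\mathcal G_d$ of probability tending to one along which:

- the operator norm bounds hold;
- the empirical law of $(U_j)$ converges together with its second moment;
- the empirical laws of both kinds of margins converge to atomless limits.

Take two sequences of outcomes in $\mathcal G_d$ at bounded Euclidean distance. Their support margins differ by $o(\sqrt d)$ in norm. Since the limiting margin law has no atom at zero, only $o(d)$ support indicators differ. Convergence of second moments then gives $\|\beta_\star-\beta_\star'\|=o(1)$.

Consequently, the label margins differ by $o(\sqrt n)$ in norm, and only $o(n)$ labels differ. The two datasets are at distance $o(1)$. By Step 1, their values of $a_t$ and $b_t$ differ by $o(1)$.

Let $\bar a_t$ be a median of $a_t$. Suppose that $a_t\ge\bar a_t+\epsilon$ has probability bounded away from zero along a subsequence. Intersect this event and $\{a_t\le\bar a_t\}$ with $\mathcal G_d$. By Gaussian isoperimetry, the two sets contain outcomes at bounded distance. This contradicts the preceding paragraph. The lower tail and $b_t$ are handled in the same way. Thus
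$$a_t-\bar a_t=o_P(1),\qquad b_t-\bar b_t=o_P(1),$$
where $\bar b_t$ is a median of $b_t$.

Run Algorithm 1 with the deterministic values $\bar a_t,\bar b_t$ in place of $a_t,b_t$. By Step 1, its rescaled iterates are within $o_P(1)$ of the original ones. Since $L$ is Lipschitz, this version also satisfies (6). Its schedule does not depend on $T$.

**Step 3: the fixed regularizer.** Return to the original scale. Let $\bar p_t$ be $p_t$ with strength $\bar a_t$. Put $\bar z_0(u)=0$ and $\bar z_t(u)=\bar b_tu+\bar p_t'(u)$.

For $\theta\in\mathbb R^2$, write $w(\theta)=\theta_{(1)}\theta_{(2)}$ and $\iota(\theta)=\theta_{(1)}^2-\theta_{(2)}^2$. If $\iota(\theta')=t-1$ for an integer $t\ge1$, define
$$\tilde f(\theta,\theta')=\frac{\bar a_t}2\Big(w(\theta)-\frac{\bar z_{t-1}(w(\theta'))}{\bar a_t}\Big)^2+\bar p_t(w(\theta))+(\iota(\theta)-t)^2 .$$
For all other $\theta'$, set $\tilde f=0$.

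The map $\theta\mapsto(w(\theta),\iota(\theta))$ is onto $\mathbb R^2$, because $\iota(\theta)+2\mathrm i\,w(\theta)=(\theta_{(1)}+\mathrm i\,\theta_{(2)})^2$. The last term of $\tilde f$ can therefore be made zero for every predictor.

Starting from $\theta_0=0$, induction shows that every minimizer in (7) has $\iota(\theta_{t,j})=t$ for all $j$. The induced penalty at task $t$ is the convex regularizer (4) with the deterministic scalars. Hence $w(\theta_t)$ is exactly the iterate from Step 2, and it satisfies (6). ∎
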